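# *CrossCert* Revisited: A Single-Loop Approach to Proving Cross-Checked Patch Robustness Certification

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified defenses against adversarial patches are only as trustworthy as their proofs. *CrossCert*, due to Zhou et al., runs a masking-based and a voting-based recovery defender side by side. Its main theorem states that if the two defenders share no malicious attack configuration on a sample, every patch that changes the label triggers a warning. The published proof passes through three lemmas and nine terminal cases. This paper proves the same theorem without case analysis. The first round of masking is the second round with an empty first mask, so the masking-based defender is a single loop. The theorem then follows from one equation and one chain of inequalities, which also yield the unwavering certification theorem. The same reading settles a conjecture of Zhou et al. on two versions of PatchCleanser and gives the strongest detection certificate obtainable from the labels that *CrossCert* examines.

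## 1 Introduction

An adversarial patch overwrites a bounded region of an image in order to change its predicted label [1]. Certified recovery guarantees that no such patch changes the label [4, 7]. Certified detection guarantees that any change is reported [2, 6].

*CrossCert* [10] builds a detection defender from two recovery defenders. Its main result is a detection guarantee [10, Thm. 4]. A companion result, unwavering certification [10, Thm. 3], identifies samples on which a patch can neither change the label nor provoke a warning. The proof of the main result follows each silent exit of the prediction algorithm separately, and then branches on the hypothesis and on membership in two attack sets.

This paper removes all of this branching. Once the empty region is allowed as a first mask, the algorithm has only one silent exit. The label returned there is the label of a masked image from which the patch has been erased. This is exactly what membership in the first attack set requires, and a vote count gives membership in the second.

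The erasure argument comes from PatchCleanser [7], and its closest later form is in CertVLA [5]. The vote count is standard [4, 9, 10]. What we add is the single-loop reading and the proofs it permits.

We make three contributions. First, we give short, self-contained proofs of both guarantees with their statements unchanged (Thms. 1 and 2). Second, we prove the conjecture in [10, §4.3] that the original and revised PatchCleanser algorithms always return the same label (Thm. 3). Third, we sharpen the detection certificate to an optimal one (Thm. 4). The first contribution does not depend on the other two.

§2 fixes the definitions, and §3 contains the proofs. §4 compares the new proof with the earlier one, §5 discusses related work, and §6 concludes.

## 2 Preliminaries

The definitions in this section are those of [10], with regions written as sets instead of binary matrices.

### 2.1 Classification Model and Patch Attacker

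Let $\Omega$ be a finite set of pixels and $\mathcal Y$ a finite set of labels. For $z\in\mathbb R^\Omega$ and $S\subseteq\Omega$, the **mutant** $z_S$ is $z$ with every pixel in $S$ set to $0$. The sample space $\mathcal X\subseteq\mathbb R^\Omega$ contains the mutants of its members. A classification model is any function $\mathcal X\to\mathcal Y$.

Let $\mathbb P$ be a nonempty family of **patch regions** $p\subseteq\Omega$. For a benign sample $x$, let $\mathbb A_p(x)$ be the set of samples that agree with $x$ outside $p$, and let $\mathbb A(x)=\bigcup_{p\in\mathbb P}\mathbb A_p(x)$. Note that $x\in\mathbb A_p(x)$. Erasing the patch region erases the attack:

$$x'\in\mathbb A_p(x)\ \text{ and }\ p\subseteq S\quad\Longrightarrow\quad x'_S=x_S. \tag{1}$$

### 2.2 Certified Defense against Patch Attacks

A defender has a prediction function $g$ and a Boolean warning function $v$. It is **silent** on $z$ if $v(z)=\mathit{False}$.

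**Definition 1 (Certified Detection).** A sample $x$ is *certifiably detectable* if $v(x')=\mathit{True}$ for every $x'\in\mathbb A(x)$ with $g(x')\ne g(x)$.

**Definition 2 (Unwavering Certification).** A sample $x$ is *certifiably unwavering* if $g(x')=g(x)$ and $v(x')=\mathit{False}$ for every $x'\in\mathbb A(x)$.

### 2.3 Masking-Based Recovery, Voting-Based Recovery, and *CrossCert*

#### 2.3.1 Masking-Based Recovery

The defender $R_1=\langle g_1,v_1,c_1\rangle$ uses a model $h$ and a family $\mathbb M$ of **masks** such that every patch region lies inside some mask. A **double mask** is a union of two masks, possibly equal.

On input $z$, let $y_{maj}$ be a most frequent label among $h(z_m)$, $m\in\mathbb M$. The revised PatchCleanser algorithm [10, Alg. 2] computes $(g_1(z),v_1(z))$ as follows.

- **Case I.** If the labels $h(z_m)$, $m\in\mathbb M$, coincide, return that label and *False*.
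- **Case II.** Otherwise, take each $a\in\mathbb M$ in turn. If the labels $h(z_{a\cup m})$, $m\in\mathbb M$, coincide, return that label and *False*.
- **Case III.** If nothing has been returned, return $y_{maj}$ and *True*.

The certificate $c_1(x)$ holds if $h(x_S)$ is the same for all double masks $S$.

#### 2.3.2 Voting-Based Recovery

The defender $R_2=\langle g_2,v_2,c_2\rangle$ uses a model $f$ and a family $\mathbb B$ of **ablated regions**. On input $z$, each $b\in\mathbb B$ casts the vote $f(z_{\Omega\setminus b})$. Let $n_z(y)$ be the number of votes for $y$. The label $g_2(z)$ maximizes $n_z$, and $v_2$ is always *False*.

Let $k_p$ be the number of ablated regions that meet $p$, and let $\Delta=\max_p k_p$. For the benign sample $x$, let $u_p(y)$ be the number of ablated regions that miss $p$ and vote for $y$ on $x$. The certificate $c_2(x)$ holds if $n_x(g_2(x))>n_x(y)+2\Delta$ for all $y\ne g_2(x)$.

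#### 2.3.3 Formulation of *CrossCert*

*CrossCert* predicts $g(z)=g_1(z)$. It warns if $g_1(z)\ne g_2(z)$, $v_1(z)=\mathit{True}$, or $v_2(z)=\mathit{True}$. Its detection certificate compares two sets of **attack configurations** $(p,y)\in\mathbb P\times\mathcal Y$:

$$
\begin{aligned}
\mathbb{ATT}_{R_1}(x)&=\{(p,y)\mid y=g_1(x),\ \text{or } y=h(x_S)\text{ for some double mask }S\supseteq p\},\\
\mathbb{ATT}_{R_2}(x)&=\{(p,y)\mid y=g_2(x),\ \text{or } u_p(g_2(x))\le u_p(y)+k_p\}.
\end{aligned}
$$

For labels other than the benign one, the second alternatives are the conditions called $\mathit{NAC}_{masking}$ and $\mathit{NAC}_{voting}$ in [10].

## 3 A Single-Loop Analysis of *CrossCert*

### 3.1 Overview

We start from a patched sample on which *CrossCert* is silent and ask what its label reveals about the benign sample. §3.2 answers this for $R_1$, and §3.3 answers it for $R_2$. Both guarantees follow in §3.4. The further results are in §3.5 and §3.6.

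### 3.2 Analysis of Masking-Based Recovery

The test in Case I is the test in Case II with $a=\emptyset$. We therefore put $\mathbb M_0=\{\emptyset\}\cup\mathbb M$ and give the common test a name, borrowed from [5].

**Definition 3 (Anchor).** A region $a\in\mathbb M_0$ is an *anchor* of $z$ with label $y$ if $h(z_{a\cup m})=y$ for all $m\in\mathbb M$.

The whole algorithm now reads:

> Scan $\mathbb M_0$, starting with $\emptyset$, and silently return the label of the first anchor. If there is none, return $y_{maj}$ with a warning.

An anchor is tested against every mask, including one that covers the patch. Its label is therefore already visible on the benign sample.

**Lemma 1 (Silent Labels).** *If $x'\in\mathbb A_p(x)$ and $v_1(x')=\mathit{False}$, then $g_1(x')=h(x_S)$ for some double mask $S\supseteq p$.*

*Proof.* Let $a$ be the anchor found on $x'$, let $m\supseteq p$ be a mask, and put $S=a\cup m$. This is a double mask, since $\emptyset\cup m=m\cup m$. By Def. 3 and (1),
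$$g_1(x')=h(x'_S)=h(x_S).\qquad\square$$

### 3.3 Analysis of Voting-Based Recovery

By (1), a region that misses $p$ casts the same vote on $x'$ as on $x$. Only $k_p$ other regions vote. Hence, for all $x'\in\mathbb A_p(x)$ and $y\in\mathcal Y$,

$$u_p(y)\le n_{x'}(y)\le u_p(y)+k_p. \tag{2}$$

Since $g_2(x')$ maximizes $n_{x'}$, it follows that

$$u_p(g_2(x))\le n_{x'}(g_2(x))\le n_{x'}(g_2(x'))\le u_p(g_2(x'))+k_p. \tag{3}$$

### 3.4 Theoretical Guarantee of *CrossCert*

Thm. 1 is the unwavering guarantee. Its idea is that a mask covering the patch is itself an anchor, while the vote margin is too large to overturn.

**Theorem 1 (Unwavering Certification [10, Thm. 3]).** *Suppose $g_1(x)=g_2(x)$ and $c_1(x)=c_2(x)=\mathit{True}$. Then every $x'\in\mathbb A(x)$ satisfies $g_1(x')=g_2(x')=g_1(x)$ and $v_1(x')=v_2(x')=\mathit{False}$.*

*Proof.* Let $x'\in\mathbb A_p(x)$, and let $y$ be the common value of $h(x_S)$ over all double masks $S$. By (1), any mask containing $p$ is an anchor of $x'$. So $v_1(x')=\mathit{False}$, and Lem. 1 gives $g_1(x')=y$. This applies to $x$ itself as well, so $y=g_1(x)=g_2(x)$.

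Put $y'=g_2(x')$. By (3), and by (2) applied to $x$,
$$n_x(y)\le u_p(y)+k_p\le u_p(y')+2k_p\le n_x(y')+2\Delta .$$
Thus $c_2(x)$ forces $y'=y$. Finally, $v_2$ is always *False*. $\square$

Thm. 2 is the main theorem. Its idea is that an undetected attack is itself a common element of the two attack sets. The proof does not use Thm. 1.

**Theorem 2 (Detection Certification [10, Thm. 4]).** *Suppose that $\mathbb{ATT}_{R_1}(x)\cap\mathbb{ATT}_{R_2}(x)$ is empty, or that each of its elements $(p,y)$ has $y=g_1(x)$. Then, for every $x'\in\mathbb A(x)$,*
$$g_1(x')\ne g_1(x)\ \Longrightarrow\ g_1(x')\ne g_2(x')\ \lor\ v_1(x')=\mathit{True}\ \lor\ v_2(x')=\mathit{True}.$$

*Proof.* Let $x'\in\mathbb A_p(x)$ falsify the right-hand side. Then $v_1(x')=\mathit{False}$, and $g_1(x')$ and $g_2(x')$ are the same label $y$. The pair $(p,y)$ lies in $\mathbb{ATT}_{R_1}(x)$ by Lem. 1, and in $\mathbb{ATT}_{R_2}(x)$ by (3). The hypothesis gives $y=g_1(x)$. $\square$

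This completes the proofs of both guarantees.

### 3.5 Equivalence of the Two Prediction Algorithms

The original PatchCleanser algorithm ([7], restated as [10, Alg. 1]) never warns, and its Case II scans only $\mathbb M_{min}=\{a\in\mathbb M\mid h(z_a)\ne y_{maj}\}$. Zhou et al. observed that the two versions have equal clean accuracy and conjectured that their labels always agree. The reason is that any two anchors test a common mutant.

**Lemma 2 (Agreement of Anchors).** *All anchors of a sample $z$ have the same label.*

*Proof.* Let $a\ne a'$ be anchors. Then $a\cup a'=a\cup m$ for some $m\in\mathbb M$: take $m=a'$, or $m=a$ if $a'=\emptyset$. So the label of $a$ is $h(z_{a\cup a'})$. By symmetry, so is the label of $a'$. $\square$

**Theorem 3 (Label Equivalence).** *The original and revised algorithms, using the same rule to select $y_{maj}$, return the same label on every sample.*

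*Proof.* The original algorithm seeks an anchor in $\{\emptyset\}\cup\mathbb M_{min}$, and the revised one in its superset $\mathbb M_0$. If both find one, Lem. 2 applies. If neither does, both return $y_{maj}$. If only the revised one does, its anchor $a$ lies in $\mathbb M\setminus\mathbb M_{min}$. It then returns $h(z_{a\cup a})=y_{maj}$, as does the original. $\square$

### 3.6 Soundness and Completeness

Write $c_d(x)$ for the hypothesis of Thm. 2. This certificate is sound but incomplete. Lem. 1 uses one mutant that erases the patch, whereas an anchor must agree with all such mutants that it tests. Keeping them all gives an optimal certificate.

In this subsection only, assume that $\mathcal X=V^\Omega$ with $0\in V$ and $|V|\ge3$, and that $R_2$ breaks ties by a fixed order on the labels. Call $(p,y)$ **open** if both of the following hold.

- **(a)** Some $a\in\mathbb M_0$ has $h(x_{a\cup m})=y$ for every $m\in\mathbb M$ with $p\subseteq a\cup m$.
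- **(b)** The label $y$ wins the tally $u_p$ after receiving $k_p$ additional votes.

Let $c^*(x)$ be the condition that every open pair has $y=g_1(x)$.

Say that models $(h',f')$ **match** $(h,f)$ at $x$ if $h'(x_S)=h(x_S)$ for all double masks $S$, and $f'(x_{\Omega\setminus b})=f(x_{\Omega\setminus b})$ for all $b\in\mathbb B$. These are the labels from which *CrossCert* computes its certificates. They determine $g_1(x)$, $c_d(x)$, and $c^*(x)$.

**Theorem 4 (Optimal Detection Certification).** *The condition $c^*(x)$ holds if and only if $x$ is certifiably detectable under every pair of models matching $(h,f)$ at $x$.*

*Proof.* Suppose $c^*(x)$ holds. It then holds for every matching pair, so it suffices to treat $(h,f)$. Let *CrossCert* be silent on $x'\in\mathbb A_p(x)$ with label $y$. By (1), the anchor found on $x'$ witnesses (a). By (2), the tally in (b) is at least $n_{x'}$ at $y$ and at most $n_{x'}$ at every other label. Since $y$ wins $n_{x'}$, (b) holds. So $(p,y)$ is open, and $y=g_1(x)$.

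Conversely, let $(p,y)$ be open with $y\ne g_1(x)$. Choose $x'\in\mathbb A_p(x)$ with $x'(i)\notin\{0,x(i)\}$ for all $i\in p$. Call a sample $z$ *marked* if $z(i)\notin\{0,x(i)\}$ for some pixel $i$. Let $h'$ and $f'$ return $y$ on marked samples and agree with $h$ and $f$ elsewhere. No mutant of $x$ is marked, so $(h',f')$ matches $(h,f)$.

The mutant $x'_S$ equals $x_S$ if $p\subseteq S$, and is marked otherwise. Under $(h',f')$, the region in (a) is therefore an anchor of $x'$ with label $y$, and $R_1$ silently returns $y$ by Lem. 2. The votes on $x'$ form exactly the tally in (b), so $R_2$ also returns $y$. Thus $x'$ changes the label without a warning. $\square$

By Thms. 2 and 4, $c_d(x)$ implies $c^*(x)$. The following example shows that the converse fails.

Take $\Omega=\{1,2,3\}$, $\mathcal Y=\{0,1\}$, $x=(1,1,1)$, and $\mathbb B=\{\Omega\}$. Let the patch regions be the singletons and the masks be the two-element sets. Let $h$ return $1$ only on $x_{\{1,2\}}$. The mask $\{1,3\}$ is an anchor of $x$ with label $0$, so $g_1(x)=0$. The pair $(\{1\},1)$ lies in $\mathbb{ATT}_{R_1}(x)$ through $S=\{1,2\}$, and in $\mathbb{ATT}_{R_2}(x)$ because $u_p=0$. So $c_d(x)$ fails. However, every patch region lies in a mask $m$ containing pixel $3$, and then $h(x_{a\cup m})=0$ for all $a$. So (a) never holds with $y=1$, and $c^*(x)$ holds.

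## 4 Evaluation

### 4.1 Research Questions

- **RQ1.** Is the main theorem proved at full strength?
- **RQ2.** In what respects is the proof simpler?

### 4.2 Results and Analysis

**Answering RQ1.** Thm. 2 has the algorithm, attack sets, hypothesis, and conclusion of [10, Thm. 4]. The proof allows arbitrary base models, region shapes, mask orders, and tie-breaking rules. It invokes no outside result.

**Answering RQ2.** The only earlier proof known to us is the one in [10]. Table 1 compares the two, counting everything on which each depends.

*Table 1. The two proofs of the detection theorem. Numbers in the middle column refer to [10].*

| | Proof in [10] | This paper |
|---|---|---|
| Recovery guarantee for $R_1$ | Lem. 1, used in Lem. 2 | Not needed |
| Masking step | Lem. 2, three terminal cases | One equation, no cases |
| Voting step | Lem. 3 | The same count, written as (3) |
| Final step | Six terminal cases | One contrapositive, no cases |

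The savings have three sources. The empty anchor merges the two silent exits. Lem. 1 holds whether or not $c_1(x)$ does, which removes both the split on that condition and the recovery lemma used to resolve it. Finally, starting from a silent sample produces membership in both attack sets directly, so non-membership never has to be examined.

### 4.3 Threats to Validity

The notation of [10] counts votes through sets of mutants. We count one vote per ablated region, even when two regions produce identical images, as in the defense of [4] on which $R_2$ is based.

Thm. 4 concerns certificates for the fixed *CrossCert* defender that use only the stated labels. An analysis that inspects the model weights could certify more samples. We ran no experiments and make no claim about how much $c^*$ gains on real datasets.

## 5 Related Work

Minority Reports [6] and PatchCensor [2] base detection on the fact that some mask removes the patch. HiCert [11, Thm. 1] applies this fact to one patch region at a time, which corresponds to the empty anchor in Lem. 1.

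PatchCleanser [7] introduced double masking. Its proof already observes that each round contains a patch-free mutant, and that a covering first mask gives a unanimous second round on a certified sample. We use both observations. That proof assumes that all two-mask predictions are correct and treats the three exits in three lemmas. MRCert [12] restates its guarantee in the "some first mask, every second mask" form of Def. 3, and PatchDEMUX [3] localizes the guarantee to the patches under a single mask.

The closest precursor of Lem. 1 is Thm. 1 of CertVLA [5]. It shows that a continuous action accepted through a single-mask anchor is close to a clean double-masked prediction. It has neither an empty anchor nor a second defender.

On the voting side, the $2\Delta$ margin argument in Thm. 1 is due to Levine and Feizi [4]. Bounds for individual patch regions appear in PatchGuard [8] and MajorCert [9], and inequality (3) is the content of [10, Lem. 3]. The cross-checking design, the attack sets, and the statements of Thms. 1 and 2 are due to Zhou et al. [10].

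## 6 Conclusion

Allowing an empty first mask turns the masking component of *CrossCert* into one search for an anchor. Both certification theorems then follow from erasing the patch and counting votes. Because all anchors carry the same label, the two PatchCleanser algorithms are label-equivalent, and the detection certificate can be made optimal for the labels it uses. Measuring the practical gain of that certificate remains to be done.
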